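# ON THE PRICE OF A PERFECT SUPERVISOR IN SELF-SUPERVISED LEARNING OF NORMAL CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract** — A self-supervised recognition system labels its own training samples and discards those falling outside its guard zones. Pathak and Pal[1] inferred strong convergence to the true parameters when the supervisor is asymptotically perfect, that is, when it eventually discards every mislabelled sample. Whether such a supervisor exists, and how fast it permits learning, was not determined.

We answer these questions for a known number of normal classes, and for all systems which retain nothing of a rejected sample except the time of its rejection. A system that is strongly consistent for all parameter values can be perfect at a given value if and only if no class density is bounded by a multiple of the sum of the others. One algorithm is perfect at all such values. We also find the local minimax error, up to powers of $\log n$, under a general budget for mislabelled samples, provided certain explicit effective sample sizes exceed a fixed power of $\log n$. For a perfect supervisor the error after $n$ inputs is $\exp\{-(c+o(1))(\log n)^\beta\}$. The exponents $\beta$ that occur are exactly $1$ and the rationals in $(0,\frac12]$. With $N$ features and diagonal covariance matrices, $\beta$ can equal $2^{-N}$.

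Learning  Guard zone  Mislabelled samples  Rate of convergence  Lower bound

## 1. INTRODUCTION

This work arises from the analysis by Pathak and Pal[1] of the vowel recognition system of Pal *et al.*[2] That system uses a classified sample for updating only if it lies in a guard zone of the class. The analysis concludes that mislabelled samples generally displace the limit of the estimates, and that the true values are reached if the supervisor eventually rejects all of them.

When classes overlap, every zone of positive probability admits wrong samples. A supervisor can then be perfect only by accepting less and less, and it is not clear that enough remains to learn from. Moreover, it has to locate the safe regions using only the samples it has accepted.

Further work on guard zones treated a generalized algorithm,[3] zones of varying size,[4] and conditions under which restricted updating reduces the asymptotic error.[5] More recently, Oymak and Gulcu[6] gave a sharp analysis of self-training with an acceptance threshold for two spherical normal classes, and Frei *et al.*[7] showed that self-training improves a weak classifier in mixture models. These results concern particular procedures and do not keep the total number of wrong labels finite. Daskalakis *et al.*[8] estimate a normal law from a fixed region of probability bounded below. Here the regions are chosen adaptively and their probabilities tend to zero.

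Three other lines of work are related. Perfect selective classification[9] avoids errors by abstaining, but uses noise-free labelled data. The criterion of finitely many errors almost surely appears in Cover.[10] Our existence condition is a form of the irreducibility used to identify label-noise models,[11,12] in which rates are also known to depend on how fast the tails become pure.[13]

To our knowledge, no earlier work bounds the accuracy of all discarding systems in terms of the number of wrong samples they accept. We prove such a bound for normal classes, give an algorithm which attains it up to logarithmic factors under a growth condition, and classify the rates of a perfect supervisor. The tools are information inequalities of Le Cam's type[14] and the Łojasiewicz inequality.[15]

## 2. THE RECOGNITION SYSTEM

Let $X_t\in\mathbb R^N$ be the $t$th feature vector and $w_t\in\{1,\dots,m\}$ its unobserved class, where $m\ge2$ is known. We assume that

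(A1) the pairs $(X_t,w_t)$ are independent and identically distributed, with $\Pr(w_t=j)=\pi_j>0$;

(A2) class $j$ has the normal law $P_j$, with density $p_j$, mean $\mu_j$ and non-singular covariance matrix $\Sigma_j$;

(A3) the pairs $(\mu_j,\Sigma_j)$ are distinct.

Write $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le m}$, and let $\Theta$ be the set of all such parameters. The mixture density is $f=\sum_j\pi_jp_j$, with law $F$. Euclidean and Frobenius norms are written $|\cdot|$.

### 2.1. The decision rule and the supervisor

Before time $t$, a *discarding system* chooses disjoint Borel sets $G_1(t),\dots,G_m(t)$, possibly empty, with union $G(t)$. If $X_t\in G_l(t)$, the sample is accepted with label $l$ and entered in the record. If $X_t\notin G(t)$, a blank is entered. The zones and the estimates $(\hat\mu_l,\hat\Sigma_l)$, $l\le m$, are arbitrary measurable functions of the record so far and of independent randomization.

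For a classifier followed by a supervisor, $G_l(t)$ is the intersection of the decision region with the guard zone. The gain of the updating rule may depend on the time and on the numbers of accepted samples. It may not depend on provisional labels given to rejected samples.

The error for class $k$ after $n$ inputs is
$$\operatorname{err}_k(n)=\min_l\big(|\hat\mu_l-\mu_k|+|\hat\Sigma_l-\Sigma_k|\big).$$
The system is *strongly consistent* at $\theta$ if every $\operatorname{err}_k(n)$ tends to zero almost surely.

### 2.2. A budget for mislabelled training samples

Class names can be learned only up to a permutation $\sigma$. Let $M_n^\sigma$ count the times $t\le n$ at which $X_t\in G_l(t)$ for some $l$ with $\sigma(l)\ne w_t$, and put $M_n=\min_\sigma M_n^\sigma$. We call the system *perfect* at $\theta$ if $\sup_nM_n<\infty$ almost surely.

A *budget* is a non-decreasing sequence with $1\le b_n\le n$ and $b_n/n$ non-increasing. Perfection means $M_n=O(b_n)$ almost surely, with $b_n\equiv1$.

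Define
$$q_j(x)=\tfrac12(x-\mu_j)'\Sigma_j^{-1}(x-\mu_j),\qquad r_k(x)=\min_{j\ne k}q_j(x),$$
$$H_k(L)=\max_x\big[\min\{L,r_k(x)\}-q_k(x)\big],\qquad L\ge0. \tag{1}$$
The *effective sample size* of class $k$ is
$$\nu_k(n)=\max_x e^{-q_k(x)}\min\{n,\,b_ne^{r_k(x)}\}=b_n\exp H_k\big(\log(n/b_n)\big). \tag{2}$$
Informally, a zone near $x$ can stay open for about $\min\{n,b_ne^{r_k(x)}\}$ instants before the time or the budget runs out. Meanwhile it collects correct samples at a rate proportional to $e^{-q_k(x)}$.

Taking $x=\mu_k$ shows that $0\le H_k(L)\le L$ and $b_n\le\nu_k(n)\le n$. Maximizers therefore satisfy $q_k\le L$ in (1) and $q_k\le\log n$ in (2).

### 2.3. Iterative algorithm for parameter estimation

Let $\mathcal Q$ be the space of polynomials $\varphi(x)=v'x+\frac12x'Ax$ with $A$ symmetric, normed by $|\varphi|^2=|v|^2+|A|^2$. Class $j$ is represented by $\varphi_j=q_j-q_j(0)$. An estimate $\hat\varphi_j=(v,A)$ stands for the normal law with parameters $(-A^{-1}v,A^{-1})$ if $A$ is positive definite, and $(0,I)$ otherwise. This defines $\hat q_j$ and $\hat r_k$.

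Let $\mathbb B$ be the unit ball of $\mathbb R^N$. For $\eta\in\mathcal Q$, let $Q_\eta$ be the law on $\mathbb B$ with density proportional to $e^{-\eta}$. For finite signed measures on $\mathbb B$ we use the norm
$$\|R\|^2=\int_{\mathbb B}\Big(\int e^{\xi'u}\,dR(u)\Big)^2d\xi .$$
Let $a=a(m,N)\ge1$ be the integer of Lemma 4 in Appendix B, and set
$$s=a(5a+8),\qquad \kappa=2s+2N+3,\qquad \tau_i=i^{-5a-1}.$$

Stage $i=2,3,\dots$ occupies the times $2^i<t\le2^{i+1}$. Its input $\hat\varphi_1,\dots,\hat\varphi_m$ is the output of the preceding stage, the first input being arbitrary. Within stage $i$, write
$$(S_z\varphi)(u)=\varphi(z+i^{-2}u)-\varphi(z).$$
To *open the ball at $z$ with label $l$* is to take $G_l(t)=z+i^{-2}\mathbb B$ and leave the other zones empty. This yields a count $K$ of accepted samples and the empirical law $\hat R$ of their rescaled values $i^2(X_t-z)$. When no ball is open, everything is rejected.

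*Step 1 (sampling).* For each $k$ in turn, put $T_k(z)=\min\{2^i,b_{2^i}e^{\hat r_k(z)}\}$ and choose $z_k$ to maximize $e^{-\hat q_k(z)}T_k(z)$ over $|z|\le i$. Open the ball at $z_k$ with label $k$ for $\lfloor T_k(z_k)/(2m)\rfloor$ instants, obtaining $K_k$ and $\hat R_k$.

*Step 2 (fitting and checking).* For each $k$, minimize $\|\hat R_k-\sum_j\tilde\omega_jQ_{\tilde\eta_j}\|$ over probability vectors $\tilde\omega$ and polynomials satisfying
$$|\tilde\eta_j|\le1,\qquad |\tilde\eta_j-S_{z_k}\hat\varphi_j|\le\tau_i\qquad(j\le m). \tag{3}$$
From the $k$th fit retain $\tilde\varphi_k=S_{z_k}^{-1}\tilde\eta_k$. The stage *passes*, with output $(\tilde\varphi_k)$, if for every $k$:

- $K_k\ge i^{2s+2}$ and the constraints (3) are feasible;
- the $k$th minimum is at most $i/\sqrt{K_k}$, and the $k$th fit has $\tilde\omega_k\ge1/i$;
- $|\tilde\varphi_k-\tilde\varphi_l|\ge1/i$ for all $l\ne k$.

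*Step 3 (restart).* If the stage does not pass, open the ball at $0$ with label 1 for the last $2^{i-1}$ instants. Fit a mixture as in Step 2, subject only to $|\tilde\eta_j|\le1$. Output the polynomials $\tilde\varphi_j=S_0^{-1}\tilde\eta_j$, numbered so as to minimize $\max_j|\tilde\varphi_j-\hat\varphi_j|$. If this ball receives no sample, output the input.

Optimizers are selected measurably. At any time the system reports the output of the last completed stage.

## 3. CONVERGENCE OF THE SYSTEM

The first theorem applies to every discarding system, even one designed for the given $\theta$.

**Theorem 1.** *Let $\theta\in\Theta$, and suppose that $M_n/b_n$ is bounded in probability under $\theta$. For each $k$ there are parameters $\theta_n$, obtained from $\theta$ by moving $\mu_k$ through at most $(\log n)^{-N-1}\nu_k(n)^{-1/2}$, such that*
$$\Pr\nolimits_{\theta_n}\big[\operatorname{err}_k(n)>(\log n)^{-N-2}\nu_k(n)^{-1/2}\big]\to1 .$$
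*Here $\nu_k$ is evaluated at $\theta$, and the error is measured from $\theta_n$.*

**Theorem 2.** *For any budget, the algorithm of Section 2.3 has the following properties at every $\theta\in\Theta$.*

(a) *It is strongly consistent. Almost surely, for all large $n$ and all $k$,*
$$\operatorname{err}_k(n)\le(\log n)^{\kappa}\nu_k(n)^{-1/2}. \tag{4}$$
*The probability that (4) fails at time $n$ is $O((\log n)^{-2})$, uniformly on compact subsets of $\Theta$.*

(b) *It has $M_n=O(b_n)$ almost surely, provided that*

(C) $\quad\min_k\nu_k(n)\ge(\log n)^\kappa$ *for all large $n$.*

Theorems 1 and 2 are proved in Appendices A and B respectively. Condition (C) holds at every $\theta$ if $b_n\ge(\log n)^\kappa$ for large $n$.

**Corollary 2.1.** *Assume (C) at $\theta$, and let $U_n$ be the set of parameters within $(\log n)^{-2}$ of $\theta$. Among discarding systems with $M_n=O(b_n)$ almost surely at $\theta$, the best error for class $k$, in probability and uniformly over $U_n$, is $\nu_k(n)^{-1/2}$ up to powers of $\log n$.*

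Indeed, the parameters $\theta_n$ of Theorem 1 lie in $U_n$. Over $U_n$, the maximizers in (2) have $|x|^2=O(\log n)$, and on that range each $q_j$ changes by $o(1)$. Thus $\nu_k(n)$ changes by a factor $1+o(1)$, and Theorem 2 gives the upper bound. We call this the *optimal error*.

Call $\theta$ *irreducible* if $p_k/\sum_{j\ne k}p_j$ is unbounded for every $k$.

**Theorem 3.** (a) *The function $H_k$ is bounded if and only if $p_k/\sum_{j\ne k}p_j$ is bounded. Otherwise $H_k(L)\sim c_kL^{\beta_k}$ with $c_k>0$, where either $\beta_k=1$ and $c_k<1$, or $\beta_k$ is a rational number in $(0,\frac12]$.*

(b) *If the covariance matrices are equal, then $H_k(L)=\Delta_k\sqrt{2L}+O(1)$. Here $\Delta_k$ is the Mahalanobis distance from $\mu_k$ to the convex hull of the other means.*

**Corollary 3.1.** *At an irreducible $\theta$, condition (C) holds with $b_n\equiv1$. The optimal error of a perfect system is then*
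$$\exp\{-(\tfrac12c_k+o(1))(\log n)^{\beta_k}\}.$$

**Corollary 3.2.** *Suppose the covariance matrices are equal. If every $\Delta_k>0$, the optimal error of a perfect system is $\exp\{-\Delta_k\sqrt{(\log n)/2}\}$ up to powers of $\log n$. For $b_n=n^\alpha$ with $0<\alpha\le1$, the optimal error is $n^{-\alpha/2+o(1)}$, whatever the values of $\Delta_k$.*

We can now state exactly when a perfect supervisor exists.

**Theorem 4.** (a) *With $b_n\equiv1$, the algorithm of Section 2.3 is strongly consistent at every $\theta\in\Theta$ and perfect at every irreducible $\theta$.*

(b) *If $\theta$ is not irreducible, no discarding system is both perfect at $\theta$ and strongly consistent throughout a neighbourhood of $\theta$ in $\Theta$.*

The last theorem shows that all the slow rates allowed by Theorem 3 occur. Its examples also contain classes with $\beta_k=1$.

**Theorem 5.** (a) *For every rational $\beta\in(0,\frac12]$ there are $m$, $N$ and an irreducible $\theta$ with $\min_k\beta_k=\beta$.*

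(b) *For every $N$ there is an irreducible $\theta$, with $N+1$ classes and diagonal covariance matrices, such that $\min_k\beta_k=2^{-N}$.*

Theorems 3–5 are proved in Appendix C.

## 4. DISCUSSION

Condition (C1) of Ref. 1 keeps the probability of acceptance away from zero. In our model the corresponding requirement, $F(G(t))\ge\delta>0$, excludes perfection. Normal laws are mutually absolutely continuous, so the probability of a wrong acceptance is then bounded below as well, and Lemma 1 gives $M_n\to\infty$. Theorem 4 shows that perfection and consistency become compatible once this requirement is dropped, precisely at the irreducible parameters.

Irreducibility can be restrictive. For a single feature, each of the two tails has one dominant class, so it holds only for two classes of equal variance. For equal covariance matrices it says that every mean is a vertex of the convex hull of the means.

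Even when perfection is possible, it is expensive. A system accepting everything may use the algorithm with $b_n=n$ and attain error $n^{-1/2}$ up to logarithms. A perfect system always has a worse exponent. With equal covariance matrices its optimal error decreases more slowly than every power of $n$, however far apart the classes are. With three features and diagonal weights, as in the vowel system,[2] there are four classes for which the largest optimal error is $\exp\{-\Theta((\log n)^{1/8})\}$.

The results have several limitations. The bounds differ by powers of $\log n$, and the constant $a$, which the algorithm uses, is not computed. The algorithm establishes attainability and is not offered as a practical procedure. It extrapolates from the tails, so exact normality matters. Finally, the lower bound is a local minimax statement and does not cover systems that extract further information from rejected samples.

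## 5. SUMMARY

We have studied self-supervised learning of normal classes by systems which discard the samples they reject. Under a budget for mislabelled samples, class $k$ has the effective sample size $\nu_k(n)$ of equation (2). No such system improves on the error $\nu_k(n)^{-1/2}$, locally uniformly, by more than a power of $\log n$. Under condition (C), an algorithm with spherical guard zones and no labelled data keeps the budget and attains this error up to logarithms.

A perfect supervisor is compatible with strong consistency on $\Theta$ exactly at the irreducible parameters. Its optimal error is $\exp\{-(c+o(1))(\log n)^\beta\}$, and the possible exponents are $1$ and all the rationals in $(0,\frac12]$.

## REFERENCES

1. A. Pathak and S. K. Pal, On the convergence of "A self-supervised vowel recognition system", *Pattern Recognition* **20**, 237–244 (1987).
2. S. K. Pal, A. K. Datta and D. Dutta Majumder, A self-supervised vowel recognition system, *Pattern Recognition* **12**, 27–34 (1980).
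3. A. Pathak and S. K. Pal, A generalised learning algorithm based on guard zones, *Pattern Recognition Lett.* **4**, 63–69 (1986).
4. S. K. Pal, A. Pathak and C. Basu, Dynamic guard zone for self-supervised learning, *Pattern Recognition Lett.* **7**, 135–144 (1988).
5. A. Pal (Pathak) and S. K. Pal, Effect of wrong samples on the convergence of learning processes. II. A remedy, *Inf. Sci.* **60**, 77–105 (1992).
6. S. Oymak and T. C. Gulcu, Statistical and algorithmic insights for semi-supervised learning with self-training, arXiv:2006.11006 (2020).
7. S. Frei, D. Zou, Z. Chen and Q. Gu, Self-training converts weak learners to strong learners in mixture models, arXiv:2106.13805 (2021).
8. C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis, Efficient statistics, in high dimensions, from truncated samples, arXiv:1809.03986 (2018).
9. R. El-Yaniv and Y. Wiener, On the foundations of noise-free selective classification, *J. Mach. Learn. Res.* **11**, 1605–1641 (2010).
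10. T. M. Cover, On determining the irrationality of the mean of a random variable, *Ann. Statist.* **1**, 862–871 (1973).
11. G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott, Classification with asymmetric label noise: consistency and maximal denoising, arXiv:1303.1208 (2013).
12. J. Katz-Samuels, G. Blanchard and C. Scott, Decontamination of mutual contamination models, arXiv:1710.01167 (2017).
13. H. W. J. Reeve and A. Kabán, Classification with unknown class-conditional label noise on non-compact feature spaces, arXiv:1902.05627 (2019).
14. A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, New York (2009).
15. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* **67**, 5–42 (1988).
16. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press (2009).
17. J. Chen, Optimal rate of convergence for finite mixture models, *Ann. Statist.* **23**, 221–233 (1995).
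18. L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Appendix A.2. Springer, Berlin (1983).
19. A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, Philadelphia (2001).
20. G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM J. Optim.* **34** (2024).

## APPENDIX A

Throughout the appendices, $c$ and $C$ denote positive constants which may change from line to line. They may depend on $\theta$ unless stated otherwise. Put
$$\Lambda_n^\sigma=\sum_{t\le n}\sum_l\sum_{j\ne\sigma(l)}\pi_jP_j(G_l(t)),\qquad \Lambda_n=\min_\sigma\Lambda_n^\sigma,\qquad V_k(n)=\sum_{t\le n}P_k(G(t)).$$
Let $D_n=\{x:|x|^2\le C_0\log n\}$, where $C_0$ is sufficiently large.

**Lemma 1.** *For $n\le\infty$ and $y,y'>0$,*
$$\Pr(\Lambda_n>y')\le\Pr(M_n>y)+m!\,(y+1)/y'. \tag{A.1}$$
*For finite $n\ge3$,*
$$V_k(n)\le C\nu_k(n)\big[(\log n)^{N/2}+\Lambda_n/b_n\big]. \tag{A.2}$$

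*Proof.* The process $M_n^\sigma-\Lambda_n^\sigma$ is a martingale in the filtration that includes the true labels. Stop it when $M^\sigma$ first exceeds $y$. The stopped $\Lambda^\sigma$ has mean at most $y+1$, so
$$\Pr(M_n^\sigma\le y,\ \Lambda_n^\sigma>y')\le(y+1)/y'.$$
Summing over $\sigma$ gives (A.1).

By (2), $e^{-q_k}\le\nu_k(n)(1/n+e^{-r_k}/b_n)$ everywhere. Hence
$$p_k\le C\nu_k(n)\Big(\frac1n+\frac1{b_n}\sum_{j\ne k}\pi_jp_j\Big).$$
Take $\sigma$ attaining $\Lambda_n$. For the label $l$ with $\sigma(l)=k$, integrate this inequality over $G_l(t)\cap D_n$ and sum over $t$. The complement of $D_n$ contributes at most $nP_k(D_n^c)\le1$. For every other label, $\pi_kP_k(G_l(t))$ is itself a term of $\Lambda_n^\sigma$. Since $\nu_k(n)\ge b_n\ge1$, (A.2) follows. ∎

Let $F^G$ be the law of one entry of the record when the union of the zones is $G$. For another mixture $\tilde F$ with density $\tilde f$,
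$$\mathrm{KL}(\tilde F^G\|F^G)\le\chi^2(\tilde F^G\|F^G)=\int_G\frac{(\tilde f-f)^2}{f}+\frac{(\tilde F(G)-F(G))^2}{F(G^c)}. \tag{A.3}$$
The last term is omitted if $G^c$ is null.

**Lemma 2.** *If $\tilde F$ is obtained by moving $\mu_k$ through at most $\delta\le1/\log n$, where $n\ge3$, then for every $G$*
$$\mathrm{KL}(\tilde F^G\|F^G)\le C\delta^2\big[P_k(G)\log n+1/n\big].$$

*Proof.* Let $I(G)$ be the integral in (A.3). We have
$$\frac{(\tilde f-f)^2}{f}\le\Big(\frac{\tilde p_k}{p_k}-1\Big)^2p_k,\qquad \Big|\frac{\tilde p_k}{p_k}-1\Big|\le C\delta(1+|x|)e^{C\delta(1+|x|)}.$$
Splitting the integral at $D_n$ gives $I(G)\le C\delta^2[P_k(G)\log n+1/n]$. Also $I(\mathbb R^N)\le C\delta^2$.

If $F(G)\le\frac12$, the Cauchy–Schwarz inequality on $G$ bounds (A.3) by $2I(G)$. If $F(G)>\frac12$, the same inequality on $G^c$ bounds it by $I(\mathbb R^N)$. In this second case $P_k(G)\ge c$, because $F\ll P_k$. ∎

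*Cutting off.* For $v>0$, modify a system by leaving all zones empty from the first time $t$ at which $V_k(t)$ would exceed $v$. Here $V_k$ is always computed with the law $P_k$ of the fixed $\theta$. It is known before $X_t$ arrives, so the modification is again a discarding system. Denote its record law by $\Pr^*$. It satisfies $V_k(\infty)\le v$ on every path and agrees with the original system until the cut-off.

**Proof of Theorem 1.** Put
$$v=\nu_k(n)(\log n)^N,\qquad \delta=(\log n)^{-N-1}\nu_k(n)^{-1/2}.$$
By (A.1), $\Lambda_n/b_n$ is bounded in probability. Hence (A.2) gives $\Pr_\theta(V_k(n)>v)\to0$.

Let $\tilde\theta$ be obtained by moving $\mu_k$ through at most $\delta$. For the first $n$ entries of the record, the chain rule and Lemma 2 give
$$\mathrm{KL}(\Pr\nolimits^*_{\tilde\theta}\|\Pr\nolimits^*_\theta)\le C\delta^2(v\log n+1)\to0 .$$
Let $A$ be any event determined by these entries and the randomization. Apply Pinsker's inequality to the event that $A$ occurs with no cut-off by time $n$. This yields
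$$\Pr\nolimits_{\tilde\theta}(A)\ge\Pr\nolimits_\theta(A)-o(1), \tag{A.4}$$
uniformly in $A$ and $\tilde\theta$.

Set $\varepsilon=\delta/\log n$. Choose $J=\lfloor(\log n)/3\rfloor$ points within $\delta$ of $\mu_k$, at mutual distances at least $3\varepsilon$. At most $m$ of them lie within $\varepsilon$ of an estimated mean. So some point is farther than $\varepsilon$ from every estimated mean with $\Pr_\theta$-probability at least $1-m/J$. Take this point as the $k$th mean of $\theta_n$ and apply (A.4). ∎

## APPENDIX B

We use the following case of the Łojasiewicz inequality (Ref. 15, Theorem 6.4).

**Lemma 3.** *Let $\mathcal K$ be a compact semialgebraic set, $g$ a continuous semialgebraic function on $\mathcal K$, and $h$ real analytic near $\mathcal K$. If $g$ vanishes at every zero of $h$ in $\mathcal K$, then $|h|\ge c|g|^a$ on $\mathcal K$ for some $c,a>0$.*

Analytic geometry has been applied to mixtures by Watanabe,[16] and the linearization in part (ii) below is of the kind used by Chen.[17] We need constants that are polynomial in the separation of the components.

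**Lemma 4.** *There are an integer $a\ge1$ and $c>0$, depending only on $m$ and $N$, with the following property. Let $\omega,\tilde\omega$ be probability vectors and let $|\eta_j|,|\tilde\eta_j|\le1$. Put*
$$d=\Big\|\sum_j\tilde\omega_jQ_{\tilde\eta_j}-\sum_j\omega_jQ_{\eta_j}\Big\|,\qquad\gamma=\min_{j\ne l}|\eta_j-\eta_l|.$$

(i) *For every $k$, $\ d\ge c\,(\tilde\omega_k\min_j|\tilde\eta_k-\eta_j|)^a$.*

(ii) *If $\max_j|\tilde\eta_j-\eta_j|\le c\gamma^a$, then*
$$d\ge c\gamma^a\sum_j\big(|\tilde\omega_j-\omega_j|+\tilde\omega_j|\tilde\eta_j-\eta_j|\big).$$

*Proof.* We first note an independence property. Suppose that $\sum_j\rho_je^{-\zeta_j}=0$ on $\mathbb B$, where the $\zeta_j\in\mathcal Q$ are distinct and the $\rho_j$ are polynomials, not all zero. The identity extends to $\mathbb R^N$ by analyticity. On a generic ray from the origin, the non-zero $\rho_j$ remain non-zero and all differences $\zeta_j-\zeta_l$ are non-constant. One term then dominates at infinity, which is impossible.

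(i) The function $d^2$ is real analytic in all the parameters. If $d=0$, the two mixtures coincide, by uniqueness of the Laplace transform. The independence property then forces $\tilde\omega_k=0$ or $\tilde\eta_k\in\{\eta_1,\dots,\eta_m\}$. Lemma 3 gives (i).

(ii) For $\alpha\in\mathbb R^m$ and $h\in\mathcal Q^m$, consider the signed measure
$$\mathcal L_\eta(\alpha,h)=\sum_j\Big(\alpha_j-h_j+\int h_j\,dQ_{\eta_j}\Big)Q_{\eta_j}.$$
If $\gamma>0$ and this measure vanishes, the independence property makes each $h_j$ constant. Since $h_j(0)=0$, we get $h=0$ and then $\alpha=0$.

Apply Lemma 3 to $\|\mathcal L_\eta(\alpha,h)\|^2$ and $g=\gamma$, with $(\alpha,h)$ on the unit sphere. By homogeneity,
$$\|\mathcal L_\eta(\alpha,h)\|\ge c_1\gamma^a\sum_j(|\alpha_j|+|h_j|).$$
Take $\alpha_j=\tilde\omega_j-\omega_j$ and $h_j=\tilde\omega_j(\tilde\eta_j-\eta_j)$. By Taylor's theorem, the difference of the mixtures is $\mathcal L_\eta(\alpha,h)$ plus a remainder of norm at most
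$$C\sum_j\tilde\omega_j|\tilde\eta_j-\eta_j|^2\le Cc\gamma^a\sum_j|h_j|.$$
For small $c$ this is at most half of the preceding lower bound.

The quantities raised to the power $a$ in (i) and (ii) are at most 2. We may therefore use a common integer exponent after reducing $c$. ∎

**Proof of Theorem 2.** Throughout, $i$ is large. All constants and thresholds on $i$ are uniform on compact subsets of $\Theta$.

*Preliminaries.* The map $S_z$ sends $(v,A)$ to $(i^{-2}(v+Az),\,i^{-4}A)$. For $|z|\le i$, therefore,
$$|S_z\varphi|\le3|\varphi|/i,\qquad|S_z^{-1}\eta|\le3i^5|\eta|. \tag{B.1}$$
Each $q_j$ varies by $O(1/i)$ on the ball at $z$, so
$$P_j(z+i^{-2}\mathbb B)\asymp i^{-2N}e^{-q_j(z)}. \tag{B.2}$$

Given the past and the count $K$, the rescaled samples from this ball are independent with law $R=\sum_j\omega_jQ_{\eta_j}$. Here $\eta_j=S_z\varphi_j$ and $\omega_j\propto\pi_jP_j(z+i^{-2}\mathbb B)$. By (B.1) and (A3),
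$$|\eta_j|\le1,\qquad\gamma\ge ci^{-5}. \tag{B.3}$$

Let $\bar K$ be the conditional mean of $K$ when the ball is opened. Call the stage *regular* if every ball it opens satisfies
$$|K-\bar K|\le i\sqrt{\bar K},\qquad\text{and}\qquad \|\hat R-R\|\le i/\sqrt K\ \text{ when }K\ge1 .$$
The conditional variance of $K$ is at most $\bar K$, and the conditional mean of $\|\hat R-R\|^2$ is at most $C/K$. At most $m+1$ balls are opened. By Chebyshev's inequality,
$$\Pr(\text{stage } i\text{ is not regular})\le Ci^{-2}. \tag{B.4}$$
In a regular stage, $K\ge(\bar K-i^2)/2$.

Call the output of stage $i$ *accurate* if $|\tilde\varphi_k-\varphi_{\sigma(k)}|\le\tau_i$ for all $k$ and some permutation $\sigma$. For large $i$ this permutation is unique.

*Part 1: a regular stage has accurate output, whatever its input.*

Suppose the stage passes. The $k$th fitted mixture is within $2i/\sqrt{K_k}\le2i^{-s}$ of the true one, and $\tilde\omega_k\ge1/i$. By Lemma 4(i) and (B.1),
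$$\min_j|\tilde\varphi_k-\varphi_j|\le Ci^{6-s/a}=Ci^{-5a-2}\le\tau_i .$$
The outputs are at least $1/i>2\tau_i$ apart, so different $k$ correspond to different $j$.

Suppose instead that the stage restarts. By (B.2) at $z=0$, every $\omega_j\ge c$ and $K\ge c2^ii^{-2N}$. The true mixture is feasible, so the fitted one is within $2i/\sqrt K$ of it.

Apply Lemma 4(i) with the two mixtures interchanged. Each $\eta_j$ lies within a distance exponentially small in $i$ of some fitted component. By (B.3) this correspondence is a bijection, and Lemma 4(ii) applies to it. Numbering the components accordingly, we obtain first $\tilde\omega_j\ge c$ and then, by (B.1),
$$|\tilde\varphi_j-\varphi_j|\le Ci^{5a+6}K^{-1/2}\le Ci^{5a+6+N}2^{-i/2}\le\tau_i . \tag{B.5}$$

*Part 2: the zones chosen from an accurate input.*

Suppose the output of stage $i-1$ is accurate. Number the true classes so that its permutation is the identity. On $|z|\le i$ we have $|\hat q_j-q_j|\le Ci^2\tau_{i-1}\le1$. The maximizer in (2) for $n=2^i$ has norm $O(\sqrt i)$ and so lies in this range. Hence
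$$T_k(z_k)e^{-q_k(z_k)}\ge c\,\nu_k(2^i),\qquad T_k(z_k)e^{-r_k(z_k)}\le Cb_{2^i}. \tag{B.6}$$
Together with (B.2), this has three consequences.

1. Given the past, the expected number of wrong acceptances in Step 1 is at most $Cb_{2^i}i^{-2N}$.
2. Since $\nu_k(2^i)\ge b_{2^i}$, we have $e^{r_k(z_k)-q_k(z_k)}\ge c$. Thus $\omega_k\ge c$ in the $k$th ball.
3. If the stage is regular, then, allowing for the rounding in Step 1,
$$K_k\ge ci^{-2N}\nu_k(2^i)-i^2. \tag{B.7}$$

*Part 3: the error of a regular stage with accurate input.*

Suppose first that $K_k\ge i^{2s+2}$ for all $k$. By (B.1),
$$|\eta_j-S_{z_k}\hat\varphi_j|\le3\tau_{i-1}/i\le\tau_i .$$
So the true mixture satisfies (3), and the $k$th minimum is at most $i/\sqrt{K_k}$. Also $|\tilde\eta_j-\eta_j|\le2\tau_i=o(\gamma^a)$, by (B.3). Lemma 4(ii) gives
$$|\tilde\omega_k-\omega_k|+\tilde\omega_k|\tilde\eta_k-\eta_k|\le Ci^{5a+1}K_k^{-1/2}\le Ci^{-8},$$
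where we used $s\ge5a+8$. Therefore $\tilde\omega_k\ge c$ and
$$|\tilde\varphi_k-\varphi_k|\le Ci^{5a+6}K_k^{-1/2}\le Ci^{-3}.$$
All the checks succeed, so the stage passes. Since $K_k\ge i^2$, inequality (B.7) gives $2K_k\ge ci^{-2N}\nu_k(2^i)$. Hence
$$|\tilde\varphi_k-\varphi_k|\le Ci^{5a+6+N}\nu_k(2^i)^{-1/2}. \tag{B.8}$$

If some $K_k<i^{2s+2}$, the stage restarts. The numbering rule of Step 3 preserves the permutation, because both input and output are close to the distinct true classes. Then (B.8) follows from (B.5) and $\nu_k(2^i)\le2^i$. In both cases the output has the same permutation as the input.

*Part 4: conclusion.*

By (B.4) and the Borel–Cantelli lemma, almost surely all late stages are regular. By Parts 1 and 3 their outputs are accurate, with one fixed permutation. The map $\varphi\mapsto(\mu,\Sigma)$ is locally Lipschitz, so the system is strongly consistent.

For $2^{i+1}\le n<2^{i+2}$, the system reports the output of stage $i$. The conditions on the budget give $\nu_k(n)\le4\nu_k(2^i)$. Since $\kappa>5a+6+N$, (B.8) implies (4) whenever stages $i-1$ and $i$ are regular. With (B.4), this proves (a).

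Under (C), inequality (B.7) gives $K_k\ge ci^{2s+3}-i^2\ge i^{2s+2}$. By Part 3, only finitely many restarts occur, almost surely.

If the input of stage $i$ is accurate, let $W_i$ count the wrong acceptances in its Step 1, relative to the permutation of that input. Otherwise put $W_i=0$. By Part 2, $E W_i\le Cb_{2^i}i^{-2}$, so $Z=\sum_iW_i/b_{2^i}$ is almost surely finite. Apart from finitely many early errors,
$$M_n\le\sum_{i:\,2^i<n}W_i\le Zb_n .$$
This proves (b). ∎

## APPENDIX C

**Proof of Theorem 3.** (a) As $L\to\infty$, $H_k(L)$ increases to $\sup_x(r_k-q_k)$. Since $e^{r_k-q_k}\asymp p_k/\sum_{j\ne k}p_j$, the first assertion follows.

By the Tarski–Seidenberg theorem, $H_k$ is semialgebraic. A semialgebraic function of one variable which is not eventually zero is asymptotic to $cL^\beta$, with $c\ne0$ and $\beta$ rational.[18] As $0\le H_k(L)\le L$, an unbounded $H_k$ has $0<\beta_k\le1$.

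Suppose some $v$ satisfies $v'\Sigma_k^{-1}v<v'\Sigma_j^{-1}v$ for all $j\ne k$. Take $x$ to be a small fixed multiple of $\sqrt L\,v$. For large $L$ we have $q_k(x)\le L/2$ and $r_k(x)-q_k(x)\ge cL$, so $\beta_k=1$.

If there is no such $v$, then $r_k(x)-q_k(x)\le C(1+|x|)$ for all $x$. A maximizer in (1) has $|x|=O(\sqrt L)$, so $\beta_k\le\frac12$.

Finally, $r_k\le C(q_k+1)$ for some $C>1$. Thus $q_k\ge\min\{L,r_k\}/C-1$, and so $H_k(L)\le(1-1/C)L+1$. This gives $c_k<1$ when $\beta_k=1$.

(b) After an affine change of variables, the common covariance matrix is $I$ and $\mu_k=0$. Then $r_k-q_k=\min_{j\ne k}(-x'\mu_j)+O(1)$. By the minimax theorem,
$$\max_{|x|\le R}\min_{j\ne k}(-x'\mu_j)=R\Delta_k .$$
Therefore
$$H_k(L)=\max_{R\ge0}\min\{L-R^2/2,\ R\Delta_k\}+O(1)=\Delta_k\Big(\sqrt{\Delta_k^2+2L}-\Delta_k\Big)+O(1),$$
which proves (b). ∎

**Proof of Theorem 4.** Part (a) follows from Theorems 2 and 3(a), since $\exp\{c(\log n)^\beta\}$ eventually exceeds every power of $\log n$.

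For (b), choose $k$ with $p_k\le C\sum_{j\ne k}\pi_jp_j$. Suppose the system is perfect and strongly consistent at $\theta$. By (A.1), $\Lambda_\infty<\infty$ almost surely. Treating the labels as in Lemma 1 gives $V_k(\infty)\le C\Lambda_\infty$. Choose $v$ with $\Pr_\theta(V_k(\infty)\le v)>0$.

Obtain $\tilde\theta\in\Theta$ by replacing $\Sigma_k$ with $(1-\varepsilon)\Sigma_k$, where $\varepsilon>0$ is arbitrarily small. Then $\tilde p_k\le Cp_k$, and so
$$|f-\tilde f|\le Cp_k,\qquad\tilde f\ge cp_k .$$
In particular, $|F(G)-\tilde F(G)|\le C\min\{P_k(G),P_k(G^c)\}$. Applying (A.3) with the laws interchanged gives $\mathrm{KL}(F^G\|\tilde F^G)\le CP_k(G)$.

For the system cut off at $v$, the chain rule yields $\mathrm{KL}(\Pr^*_\theta\|\Pr^*_{\tilde\theta})\le Cv$ for every finite record, and hence for the infinite record. Thus $\Pr^*_\theta\ll\Pr^*_{\tilde\theta}$.

Consider the event that no cut-off occurs and that the set of estimates converges to the set of classes of $\theta$. It has positive probability under $\theta$, and so under $\tilde\theta$. On this event the original system has the same record, and none of its estimates approaches $(\mu_k,(1-\varepsilon)\Sigma_k)$. The system is therefore not strongly consistent at $\tilde\theta$. ∎

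**Proof of Theorem 5.** Chains of quadratic inequalities are a familiar means of representing rational powers.[19] The squaring chain in (b) is modelled on Khachiyan's example in semidefinite programming.[20]

Given distinct $g_j\in\mathcal Q$ with $g_0=0$, take equal priors and
$$p_j(x)\propto\exp\{-|x|^2/2-\varepsilon g_j(x)\}.$$
For small $\varepsilon>0$ these are distinct normal densities. Put
$$\psi_k(R)=\max_{|x|\le R}\min_{j\ne k}\big(g_j(x)-g_k(x)\big).$$
We have $r_k-q_k=\varepsilon\min_{j\ne k}(g_j-g_k)+O(1)$. For large $L$, $q_k\le L/2$ on $|x|\le c\sqrt L$, while $q_k>L$ on $|x|\ge C\sqrt L$. Hence
$$\min\{L/2,\ \varepsilon\psi_k(c\sqrt L)\}-C\le H_k(L)\le\varepsilon\psi_k(C\sqrt L)+C .$$
It therefore suffices to arrange that $\psi_0(R)\asymp R^{2\beta}$, and that $\psi_k(R)\ge cR^{2\beta}$ for all $k$ and large $R$.

(a) Write $\beta=p/d$ with integers $p\ge3$ and $d\ge2p$. Use coordinates $x_p,\dots,x_d,y_p,\dots,y_{d-1}$. Index the classes by $0,p,p+1,\dots,d-1$, with
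$$g_p=x_{2p}-x_p^2-y_p^2,\qquad g_j=x_{j-1}x_{j+1}-x_j^2-y_j^2\quad(p<j<d).$$
Moving along the $y_j$ axis gives $\psi_j(R)\ge R^2$ for $j\ne0$.

For a lower bound on $\psi_0$, take $y=0$ and $x_j=2^{j^2}\ell^j$ with $\ell\ge1$. Then $x_{j-1}x_{j+1}=4x_j^2$ and $x_{2p}\ge4x_p^2$. So every $g_j$ with $j\ne0$ is at least $\ell^{2p}$, while $|x|\le C\ell^d$. Thus $\psi_0(R)\ge cR^{2p/d}$.

Conversely, suppose all these $g_j$ are positive at a point of norm at most $R$. The products $x_{j-1}x_{j+1}$ are positive and $d\ge p+3$, so no $x_j$ vanishes. The sequence
$$u_j=\log|x_j|-(j/d)\log R$$
is convex, with $u_d\le0$ and $2u_p\le u_{2p}$. Hence
$$u_{2p}\le\max\{u_p,u_d\}\le\max\{u_{2p}/2,\,0\},$$
which forces $u_{2p}\le0$. It follows that $g_p\le R^{2p/d}$, and so $\psi_0(R)\le R^{2p/d}$.

(b) Take $g_1=x_1$ and $g_j=x_j-x_{j-1}^2$ for $2\le j\le N$. All the covariance matrices are then diagonal.

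If $g_j\ge\ell>0$ for all $j\ge1$, then $x_N\ge\ell^{2^{N-1}}$. Conversely, $x_1=\ell\ge1$ and $x_j=2x_{j-1}^2$ give $g_j\ge\ell$ for all $j\ge1$, with $|x|\le C\ell^{2^{N-1}}$. Thus $\psi_0(R)\asymp R^{2^{1-N}}$.

For class 1, take $x_1=-\ell$ and $x_j=x_{j-1}^2$. Then $g_1=-\ell$ and every other $g_j$ vanishes, so $\psi_1(R)\ge cR^{2^{1-N}}$.

For a class $j\ge2$, take $x_{j-1}=R$ and all other coordinates zero. Then $g_j=-R^2$ and every other $g_l\ge0$, so $\psi_j(R)\ge R^2$.

Every $H_k$ is therefore unbounded, and the smallest exponent is $2^{-N}$. ∎
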